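\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\eps{\epsilon}
\newcommand\eref[1]{$(\ref{#1})$}
\newcommand\R{{\bf R}}
\newcommand\E{{\bf E}}
\newcommand\g{{\bf g}}
\newcommand\p{{\bf p}}
\newcommand\q{{\bf q}}
\renewcommand\u{{\bf u}}
\renewcommand\v{{\bf v}}
\newcommand\x{{\bf x}}
\newcommand\y{{\bf y}}
\newcommand\z{{\bf z}}
\newcommand\one{{\bf 1}}
\newcommand\fopt{f^{\rm opt}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand\stmt[1]{$\langle#1\rangle$}

\title{Rank-One Downdate without Separability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Rank-one downdate (R1D) was proposed by Biggs, Ghodsi and Vavasis in
2008 for nonnegative matrix factorization (NMF). It rests on the premise
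that the data contain heavy submatrices that are nearly rank one, which
they verified in models with separated features. We determine how far
the premise holds when nothing is assumed about the factors. Every
matrix of nonnegative rank $r$ has a submatrix within relative error
$\eps$ of rank one that carries a fraction
$\exp(-O(\eps^{-2}\ln^2r))$ of its squared Frobenius norm, and the
exponent is optimal in both $r$ and $\eps$. The corresponding known
bound for ordinary rank is exponentially small in $\sqrt r$. For fixed
$\eps$ we find such a submatrix in expected polynomial time. The same
methods give quasi-polynomial algorithms for matching the error of the
best rank-$r$ NMF with one feature per entry, and for approximating a
nonnegative rank-one matrix in a subspace. We also prove the conjecture
that maximizing the R1D objective function is NP-hard when its penalty
parameter is fixed.
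\end{abstract}

\section{Nonnegative Factorization and Rank-One Submatrices}

Nonnegative matrix factorization \cite{LeeSeung} expresses a matrix
$A\in\R^{m\times n}$ as $WH^T$, where $W$ and $H$ are nonnegative and
have $r$ columns. The least $r$ for which this can be done exactly is
the {\em nonnegative rank}, $\rank_+(A)$. The $r$ rank-one terms are
read as features, such as the topics of a corpus or the parts of an
image. Computing them is NP-hard \cite{Vavasis}.

Biggs, Ghodsi and Vavasis \cite{BGV} proposed to find features one at a
time. Their algorithm R1D looks for a submatrix that is heavy and nearly
rank one, records it, and removes it. They justified this in two models
in which different features occupy disjoint, or nearly disjoint, sets of
rows, and they asked what happens in more realistic models. In a general
factorization every entry may be a mixture of many features. It is then
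unclear that there is anything for R1D to find, beyond single rows and
columns.

We settle this question for arbitrary nonnegative factors. The objective
function of R1D is recalled in Section~\ref{sec:algo}, a scaling derived
from the SVD is given in Section~\ref{sec:svd}, and earlier work is
discussed in Section~\ref{sec:related}. Section~\ref{sec:main} contains
the main theorem. It says that, when a relative error $\eps$ is
tolerated, the worst-case optimal value over matrices of nonnegative
rank $r$ is
$$\exp\left(-\Theta(\eps^{-2}\ln^2r)\right)\Vert A\Vert_F^2
\qquad(r^{-1/20}\le\eps\le1/2).$$
Thus the premise of R1D always holds up to a quasi-polynomial loss,
independent of $m$ and $n$, and it can fail by that much.

We then turn to algorithms. Section~\ref{sec:repeat} shows that repeated
downdating accounts for the whole matrix if removed entries are treated
as missing. In Section~\ref{sec:seed} we compute a submatrix of the
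guaranteed order from $A$ alone. Section~\ref{sec:noise} deals with
matrices that have no exact factorization, and
Section~\ref{sec:subspace} with rank-one matrices in a subspace. In
Section~\ref{sec:nphard} we prove the NP-hardness conjecture of
\cite{BGV}.

\section{Algorithm and Objective Function}
\label{sec:algo}

Throughout, $A$ is nonnegative and nonzero, and $r\ge2$. We write
$A(M,N)$ for the submatrix with rows $M$ and columns $N$, $\sigma_1$ for
the largest singular value, and $A^{\circ t}$ for the entrywise $t$th
power. Square roots of matrices and inequalities between matrices or
vectors are also entrywise. Zero rows and columns of $A$ play no role,
and we delete them when convenient.

Fix a penalty parameter $\gamma>1$. An iteration of R1D seeks sets $M,N$
and nonnegative vectors $\u,\v$ that maximize
\begin{equation}
f_\Omega(M,N,\u,\v)=\sum_{(i,j)\in\Omega\cap(M\times N)}
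\left[A(i,j)^2-\gamma(A(i,j)-u_iv_j)^2\right],
\label{eq:masked}
\end{equation}
where $\Omega$ is the set of all positions. It then stores $\u(M)$ and
$\v(N)$ and sets $A(M,N)$ to zero. We allow other sets $\Omega$ for the
sake of Section~\ref{sec:repeat}. When $\Omega$ is everything, the best
$\u,\v$ come from the leading singular vectors of $A(M,N)$, which may be
taken nonnegative. The objective function then becomes
\begin{equation}
f(M,N)=\gamma\,\sigma_1(A(M,N))^2-(\gamma-1)\Vert A(M,N)\Vert_F^2.
\label{eq:obj}
\end{equation}
Let $\fopt$ denote its maximum. Clearly
$f(M,N)\le\Vert A(M,N)\Vert_F^2$. Also, $f(M,N)\ge0$ exactly when
$A(M,N)$ is within relative Frobenius distance $\eps=\gamma^{-1/2}$ of
rank one.

It is observed in \cite{BGV} that \eref{eq:masked} can be optimized row
by row or column by column. We use this observation to round weights to
sets.

\begin{lemma}
Given $\Omega,\u,\v$ and weights $\p\in[0,1]^m$, $\q\in[0,1]^n$, one can
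compute in $O(mn)$ operations sets $M,N$ such that
$$f_\Omega(M,N,\u,\v)\ge\sum_{(i,j)\in\Omega}p_iq_j
\left[A(i,j)^2-\gamma(A(i,j)-u_iv_j)^2\right].$$
\label{lem:round}
\end{lemma}

\begin{proof}
Let $C(i,j)$ be the bracketed quantity on $\Omega$ and zero elsewhere.
Take $M=\{i:C(i,:)\q>0\}$ and then $N=\{j:\sum_{i\in M}C(i,j)>0\}$.
The indicator vectors satisfy
$\one_M^TC\one_N\ge\one_M^TC\q\ge\p^TC\q$.
\end{proof}

\section{Relationship to the SVD}
\label{sec:svd}

The {\em stable rank} of a nonzero matrix $B$ is
$\sr(B)=\Vert B\Vert_F^2/\sigma_1(B)^2$. As in \cite{BGV}, put
$\bar\gamma=\gamma/(\gamma-1)$. By \eref{eq:obj}, a nonzero submatrix
has $f(M,N)\ge0$ if and only if its stable rank is at most
$\bar\gamma$. The whole matrix has stable rank at most $\rank(A)$, so
the question is how much must be discarded to bring this down to
$\bar\gamma$.

The SVD also supplies a scaling under which all entries are bounded.

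\begin{lemma}
Suppose $A$ has no zero row or column and $\rank(A)\le r$. From the SVD
of $A$ one obtains positive probability vectors $\mu,\nu$, a scalar
$\Lambda$, and a matrix $K$ with entries in $[0,1]$ such that
$$A(i,j)=\Lambda\sqrt{\mu_i\nu_j}\,K(i,j),\qquad
\Vert A\Vert_F^2\le\Lambda^2\le r\Vert A\Vert_F^2.$$
\label{lem:scale}
\end{lemma}

\begin{proof}
Write $A=U\Sigma V^T=XY^T$ with $X=U\Sigma^{1/2}$ and $Y=V\Sigma^{1/2}$.
Let $\Lambda$ be the sum of the singular values. It satisfies the stated
bounds and equals both $\Vert X\Vert_F^2$ and $\Vert Y\Vert_F^2$. Put
$\mu_i=\Vert X(i,:)\Vert^2/\Lambda$ and
$\nu_j=\Vert Y(j,:)\Vert^2/\Lambda$. Then $K(i,j)$ is the cosine of the
angle between $X(i,:)$ and $Y(j,:)$, and it is nonnegative because $A$
is.
\end{proof}

The matrices $K$ and $A$ have the same nonnegative rank. Approximating
$K$ by a constant $\theta$ amounts to approximating $A$ by a rank-one
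matrix: if $u_i=\Lambda\theta\sqrt{\mu_i}$ and $v_j=\sqrt{\nu_j}$, then
\begin{equation}
A(i,j)^2-\gamma(A(i,j)-u_iv_j)^2=\Lambda^2\mu_i\nu_j
\left[K(i,j)^2-\gamma(K(i,j)-\theta)^2\right].
\label{eq:const}
\end{equation}

\section{Related Work}
\label{sec:related}

Earlier guarantees for the submatrix approach to NMF assume that a good
submatrix has been built into the data. This is so in \cite{BGV} and in
the analysis of a convex relaxation by Doan and Vavasis
\cite{DoanVavasis}. Gillis and Glineur \cite{GillisGlineur} study a
different greedy scheme based on underapproximation. Arora, Ge, Kannan
and Moitra \cite{AGKM} solve separable NMF in polynomial time; for
general factors their algorithms take time exponential in $r$.

The closest result to our main theorem is due to Barak, Kothari and
Steurer \cite[Theorem~2.4]{BKS}, who extend Lovett's bound for the
log-rank conjecture \cite{Lovett} to real matrices. They show that a
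square matrix of rank $r$ has a submatrix within relative error $\eps$
of rank one on a fraction $\exp(-\sqrt r\,{\rm poly}(1/\eps))$ of its
rows and columns, and they remark that their bound is tight. They
measure a submatrix by its dimensions, whereas \eref{eq:obj} measures it
by its norm. For matrices with entries $0$ and $1$ our question is easy,
since the ones are covered by $\rank_+(A)$ submatrices of all ones. Our
theorem shows that no such polynomial bound holds for general entries.

Several of our tools are borrowed. The plan of reweighting until a
bounded potential stops growing is that of \cite{BKS}, and weighting by
a power is in the spirit of dependent random choice \cite{FoxSudakov}.
Our extremal matrix is suggested by the gap-Hamming problem
\cite{ChakrabartiRegev}. Its analysis adapts the coordinate-by-coordinate
treatment of reweighted correlated bits in \cite{LCV,HLPS}, and its
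factorization is a random covering in the manner of Wyner \cite{Wyner}.
Lemma~\ref{lem:trial} is a form of exhaustive sampling \cite{AKK}.
Further sources are named where they are used.

What is new is the use of nonnegative rank to obtain a polylogarithmic
exponent, together with a matching example. The key fact is that
$\rank_+(K^{\circ t})\le\rank_+(K)^t$, as one sees by expanding the
power. Weighting the entries of $K$ by a power of themselves is
therefore a sum of few weightings by rows and columns.

\section{Behavior of the objective function on matrices of small
nonnegative rank}
\label{sec:main}

We now state the main theorem. It makes no assumption on $m$, $n$, or
the factors.

\begin{theorem}
There is an absolute constant $c>0$ such that the following hold
whenever $r^{-1/10}\le\ln\bar\gamma\le\ln r$.
\begin{enumerate}
\item[{\rm(a)}] Every $A$ with $\rank_+(A)\le r$ satisfies
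$$\fopt\ge\exp\left(-5\,\frac{\ln^2r}{\ln\bar\gamma}\right)
\Vert A\Vert_F^2.$$
\item[{\rm(b)}] There is a nonzero $A=WW^T$, where $W$ has $r$ columns
and entries in $\{0,1\}$, for which
$$\fopt\le\exp\left(-c\,\frac{\ln^2r}{\ln\bar\gamma}\right)
\Vert A\Vert_F^2.$$
\end{enumerate}
\label{thm:main}
\end{theorem}

\noindent{\bf Remark 1.} The hypothesis holds for each fixed $\gamma>1$
once $r$ is large. Since $\gamma-1\le1/\ln\bar\gamma\le\gamma$, the
choice $\gamma=\eps^{-2}$ gives the form announced in the first section.

\noindent{\bf Remark 2.} For $\gamma\ge4$, the proof of (b) gives the
same bound on $\Vert A(M,N)\Vert_F^2$ for every submatrix with
$f(M,N)\ge0$. So the example has no heavy submatrix that is close to
rank one.

\medskip
The proof passes through four lemmas.
\begin{itemize}
\item
Lemma~\ref{lem:lower} gives part (a). It finds a power $t$ such that $K$
is nearly constant under the weights $K^{\circ t}$.
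\item
Lemma~\ref{lem:bits} shows that two correlated bits stay correlated
after reweighting, unless one of them becomes biased.
\item
Lemma~\ref{lem:stable} sums this over $d$ coordinates. The outcome is a
matrix $B$ in which every submatrix with more than an $e^{-d/16}$
fraction of the entries has large stable rank.
\item
Lemma~\ref{lem:cubes} approximates $B$ entrywise by a matrix of small
nonnegative rank. For fixed $\gamma$ this rank is $e^{O(\sqrt d)}$,
which gives part (b).
\end{itemize}

We write $\Vert A\Vert_\Omega^2=\sum_{(i,j)\in\Omega}A(i,j)^2$. The
first lemma holds for every $\gamma>1$ and every $\Omega$.

\begin{lemma}
Suppose $\rank_+(A)\le r$ and
$\Vert A\Vert_\Omega^2\ge\omega\Vert A\Vert_F^2$ with $\omega>0$. Let
$T=\lceil\ln(r/\omega)/\ln\bar\gamma\rceil$. Then there are $M,N$ and
nonnegative $\u,\v$ with
$$f_\Omega(M,N,\u,\v)\ge
\frac{(\omega/r^3)^{T/2}}{1+\sqrt{\bar\gamma}}\,\Vert A\Vert_\Omega^2.$$
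\label{lem:lower}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:scale}, and for $t\ge1$ define
$$a_t=\sum_{(i,j)\in\Omega}\mu_i\nu_jK(i,j)^t,\qquad
\theta_t=a_{t+1}/a_t.$$
Note that $a_2=\Vert A\Vert_\Omega^2/\Lambda^2\ge\omega/r$. The
Cauchy-Schwarz inequality gives $a_1^2\le a_2$ and
$a_{t+1}^2\le a_ta_{t+2}$. Since $K\le1$, it follows that
\begin{equation}
(\omega/r)^{1/2}\le\theta_1\le\theta_2\le\cdots\le1.
\label{eq:thetas}
\end{equation}
Hence $\theta_{T+1}/\theta_1\le(r/\omega)^{1/2}\le\bar\gamma^{T/2}$, and
some $t\in\{1,\ldots,T\}$ has
$\theta_{t+1}/\theta_t\le\sqrt{\bar\gamma}$. For this $t$,
\begin{eqnarray*}
\lefteqn{\sum_{(i,j)\in\Omega}\mu_i\nu_jK(i,j)^t
\left[K(i,j)^2-\gamma(K(i,j)-\theta_t)^2\right]}\hspace{1in}\\
&=&a_{t+2}-\gamma\left(a_{t+2}-a_{t+1}^2/a_t\right)\\
&=&a_{t+2}\left(1-\gamma(1-\theta_t/\theta_{t+1})\right)\\
&\ge&a_{t+2}/(1+\sqrt{\bar\gamma})\\
&\ge&a_2(\omega/r)^{T/2}/(1+\sqrt{\bar\gamma}).
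\end{eqnarray*}
The first inequality uses $1/\gamma=1-1/\bar\gamma$, and the second uses
\eref{eq:thetas}.

The matrix $K^{\circ t}$ is a sum of at most $r^T$ nonnegative rank-one
matrices. Each has entries at most $1$, so it can be written as $\p\q^T$
with $\p\in[0,1]^m$ and $\q\in[0,1]^n$. For one of them, replacing
$K(i,j)^t$ by $p_iq_j$ leaves at least a fraction $r^{-T}$ of the sum
above. Multiply by $\Lambda^2$, and apply \eref{eq:const} with
$\theta=\theta_t$ and then Lemma~\ref{lem:round}.
\end{proof}

We turn to the example. Entropy $\Ent$ and mutual information $I$ are
measured with natural logarithms. We use Pinsker's inequality, which
says that the relative entropy of two distributions is at least half the
square of their $1$-norm distance.

\begin{lemma}
Let $0<\rho<1$, and let $X,Y\in\{\pm1\}$ have a joint law of the form
$\pi(x,y)=g(x)h(y)(1+\rho xy)$ with $g,h\ge0$. If $a=\E X$ and
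$b=\E Y$, then
$$I(X;Y)\ge\frac{\rho^2}{2(1+\rho)^4}\,(1-2a^2-2b^2).$$
\label{lem:bits}
\end{lemma}

\begin{proof}
Let $\xi$ be the covariance of $X$ and $Y$, so that
\begin{equation}
\pi(x,y)=\left[(1+ax)(1+by)+\xi xy\right]/4.
\label{eq:law}
\end{equation}
Put $P=\pi(1,1)\pi(-1,-1)$ and $Q=\pi(1,-1)\pi(-1,1)$. Expanding
\eref{eq:law} gives $\xi=4(P-Q)$, while the assumed form gives
$Q=P(1-\rho)^2/(1+\rho)^2$. Thus $\xi=16P\rho/(1+\rho)^2\ge0$. Because
$\xi\ge0$, \eref{eq:law} yields $16P\ge(1-a^2)(1-b^2)$. The $1$-norm
distance from $\pi$ to the product of its marginals is $\xi$, so
$$I(X;Y)\ge\frac{\xi^2}2\ge
\frac{\rho^2(1-a^2)^2(1-b^2)^2}{2(1+\rho)^4}.$$
Finally, $(1-a^2)^2(1-b^2)^2\ge1-2a^2-2b^2$.
\end{proof}

For an integer $d\ge1$ and $0<\rho\le1/200$, let $B$ be the matrix with
rows and columns indexed by $\{\pm1\}^d$ and entries
$$B(x,y)=\prod_{l=1}^d(1+\rho x_ly_l).$$
The ratio of any two entries is at most
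$((1+\rho)/(1-\rho))^d\le e^{3\rho d}$.

\begin{lemma}
If $|M|\cdot|N|\ge4^de^{-d/16}$, then
$\sr(B(M,N))\ge\exp(\rho^2d/5)$.
\label{lem:stable}
\end{lemma}

\begin{proof}
Let $\sigma,\u,\v$ be the leading singular triple of $B(M,N)$, with
$\u,\v$ positive unit vectors. Draw $(X,Y)\in M\times N$ from the law
$$\pi(x,y)=u_xB(x,y)v_y/\sigma,$$
whose marginals are $u_x^2$ and $v_y^2$. By Jensen's inequality,
\begin{equation}
I(X;Y)=\E\ln\frac{B(X,Y)}{\sigma u_Xv_Y}
\le\ln\E\frac{B(X,Y)}{\sigma u_Xv_Y}=\ln\sr(B(M,N)).
\label{eq:jensen}
\end{equation}

Let $Z_l=(X_{<l},Y_{>l})$ consist of the coordinates of $X$ before $l$
and those of $Y$ after $l$. The chain rule gives
\begin{equation}
I(X;Y)=\sum_lI(X_l;Y\mid X_{<l})
\ge\sum_lI(X_l;Y_{\ge l}\mid X_{<l})
\ge\sum_lI(X_l;Y_l\mid Z_l).
\label{eq:chain}
\end{equation}
Extend $\u$ and $\v$ by zero to all of $\{\pm1\}^d$. Given
$Z_l=(x_{<l},y_{>l})$, the law of $(X_l,Y_l)$ is proportional to
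$$\Bigl(\sum_{x_{>l}}u_x\prod_{k>l}(1+\rho x_ky_k)\Bigr)
\Bigl(\sum_{y_{<l}}v_y\prod_{k<l}(1+\rho x_ky_k)\Bigr)
(1+\rho x_ly_l).$$
The first factor does not involve $y_l$ and the second does not involve
$x_l$. So Lemma~\ref{lem:bits} applies, with means
$a_l=\E[X_l\mid Z_l]$ and $b_l=\E[Y_l\mid Z_l]$.

It remains to show that these means are small on average. Since
$\sigma\u=B(M,N)\v$, two entries of $\u(M)$ have ratio at most
$e^{3\rho d}$. Given $Y=y$, the law of $X$ is proportional to
$u_xB(x,y)$ on $M$, so no point has probability above
$e^{6\rho d}/|M|$. Therefore
$$\sum_l\Ent(X_l\mid Z_l)\ge\sum_l\Ent(X_l\mid X_{<l},Y)
=\Ent(X\mid Y)\ge\ln|M|-6\rho d.$$
The same argument, with the coordinates taken in reverse order, gives
$\sum_l\Ent(Y_l\mid Z_l)\ge\ln|N|-6\rho d$. By Pinsker's inequality, a
sign with mean $a$ has entropy at most $\ln2-a^2/2$. Hence
$$\frac12\sum_l\E(a_l^2+b_l^2)\le\ln\frac{4^d}{|M|\cdot|N|}+12\rho d
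\le\frac d{16}+\frac{12d}{200}\le\frac d8.$$
Now \eref{eq:jensen}, \eref{eq:chain} and Lemma~\ref{lem:bits} show that
$$\ln\sr(B(M,N))\ge\frac{\rho^2}{2(1+\rho)^4}\left(d-\frac d2\right)
\ge\frac{\rho^2d}5.\qedhere$$
\end{proof}

\begin{lemma}
Let $0<\eta<1$ and $r\ge7de^{5\rho d}/\eta^2$. There are a scalar
$\kappa>0$ and a matrix $W$ with $r$ columns and entries in $\{0,1\}$
such that
$$(1-\eta)\kappa B\le WW^T\le(1+\eta)\kappa B.$$
\label{lem:cubes}
\end{lemma}

\begin{proof}
Form a random subcube of $\{\pm1\}^d$ by treating the coordinates
independently. A coordinate is left free with probability
$(1-\rho)/(1+3\rho)$ and is fixed to each of the two signs with
probability $2\rho/(1+3\rho)$. The subcube contains both $x$ and $y$
with probability
$$B(x,y)/(1+3\rho)^d\ge e^{-5\rho d}.$$
Let the columns of $W$ be the indicator vectors of $r$ independent
subcubes, and let $\kappa=r/(1+3\rho)^d$. The $(x,y)$ entry of $WW^T$ is
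binomial with mean $\kappa B(x,y)\ge7d/\eta^2$. By the Chernoff bound it
violates the required inequalities with probability at most
$2e^{-7d/3}$. There are $4^d$ entries, and $2\cdot4^de^{-7d/3}<1$.
\end{proof}

We can now assemble the proof of Theorem~\ref{thm:main}.

\begin{proof}
Write $L=\ln r$ and $\lambda=\ln\bar\gamma$.

For (a), apply Lemma~\ref{lem:lower} to the set of all positions with
$\omega=1$. Since $\lambda\le L$, we have $T\le2L/\lambda$ and
$1+\sqrt{\bar\gamma}\le r^2\le\exp(2L^2/\lambda)$. The factor in the
lemma is therefore at least $\exp(-5L^2/\lambda)$.

For (b), let $C_0$ be a large absolute constant. If $L/\lambda\le C_0$,
take $A$ to be the $r\times r$ identity. A submatrix with $k\ge1$ ones
has $f=\gamma-(\gamma-1)k\le1$, so
$\fopt/\Vert A\Vert_F^2=e^{-L}\le\exp(-L^2/(C_0\lambda))$.

Suppose instead that $L/\lambda>C_0$. Choose
$$d=\left\lfloor\frac{L^2}{1000\lambda}\right\rfloor,\qquad
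\rho=\sqrt{10\lambda/d},\qquad\eta=\min(\lambda,1)/5.$$
Taking $C_0$ large makes $d$ large, and it also makes $r$ large because
$L/\lambda\le Lr^{1/10}$. In particular $d\ge L^2/(2000\lambda)$, so
$\rho\le142\lambda/L\le1/200$. Moreover
$\rho d=\sqrt{10\lambda d}\le L/10$. Using $\lambda\ge r^{-1/10}$ to
bound $d$ and $\eta$, we get
$$7de^{5\rho d}/\eta^2\le L^2r^{4/5}\le r.$$
Let $A=WW^T$ be the matrix given by Lemma~\ref{lem:cubes}.

On nonnegative matrices, both $\sigma_1$ and the Frobenius norm are
monotone in the entries. So if $|M|\cdot|N|\ge4^de^{-d/16}$,
Lemma~\ref{lem:stable} gives
$$\sr(A(M,N))\ge\left(\frac{1-\eta}{1+\eta}\right)^2e^{2\lambda}
>e^{2\lambda-5\eta}\ge\bar\gamma,$$
and $f(M,N)<0$. For the remaining $M,N$, note that two entries of $A$
have ratio at most $(3/2)e^{3\rho d}$. Since $d$ is large,
$$f(M,N)\le\Vert A(M,N)\Vert_F^2
\le\frac94e^{6\rho d-d/16}\Vert A\Vert_F^2
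\le e^{-d/40}\Vert A\Vert_F^2.$$
This proves (b) with $c=\min(1/C_0,1/80000)$.
\end{proof}

\section{Behavior of the objective function under repeated downdating}
\label{sec:repeat}

Setting $A(M,N)$ to zero can increase the nonnegative rank, so
Theorem~\ref{thm:main} loses its force after a few iterations of R1D.
The difficulty disappears if removed entries are treated as missing.

\begin{tabbing}
++\=+++\=++\=++\=\kill
\> function $\hat A={\tt MaskedR1D}(A,\eps)$ \\
\> \stmt{1} \> $\gamma=2/\eps^2$; $\hat A=0$; $\Omega=$ all positions. \\
\> \stmt{2} \> while $\Vert A\Vert_\Omega^2>\eps^2\Vert A\Vert_F^2/2$ \\
\> \stmt{3} \>\> Choose $M,N,\u,\v$ attaining at least half of
$\sup f_\Omega$. \\
\> \stmt{4} \>\> $\hat A(i,j)=u_iv_j$ for
$(i,j)\in\Omega\cap(M\times N)$. \\
\> \stmt{5} \>\> $\Omega=\Omega-(M\times N)$. \\
\> \stmt{6} \> end while
\end{tabbing}
The output is an ordered list of nonnegative rank-one blocks, in which
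earlier blocks hide later ones. Like the theorems of \cite{BGV}, the
next one concerns the objective function and assumes that the subproblem
\stmt{3} can be solved.

\begin{theorem}
If $\rank_+(A)\le r$ and $0<\eps\le1$, then {\tt MaskedR1D} stops after
$\exp(O(\eps^{-2}\ln^2(r/\eps)))$ iterations, and
$\Vert A-\hat A\Vert_F\le\eps\Vert A\Vert_F$.
\label{thm:masked}
\end{theorem}

\begin{proof}
Inside the loop, Lemma~\ref{lem:lower} applies with $\omega=\eps^2/2$,
and $\ln\bar\gamma\ge\eps^2/2$. So \stmt{3} attains
$f_\Omega\ge\beta\Vert A\Vert_\Omega^2$, where
$\beta=\exp(-O(\eps^{-2}\ln^2(r/\eps)))$. Statement \stmt{5} reduces
$\Vert A\Vert_\Omega^2$ by at least $f_\Omega$, so there are at most
$\lceil\beta^{-1}\ln(1/\omega)\rceil$ iterations. Since $f_\Omega\ge0$
each time, the squared error on the removed entries totals at most
$\Vert A\Vert_F^2/\gamma$. The entries never removed contribute at most
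$\eps^2\Vert A\Vert_F^2/2$.
\end{proof}

\section{Computing a good starting guess}
\label{sec:seed}

The proof of Lemma~\ref{lem:lower} uses the unknown factors of $A$. In
this section we do without them. The result can serve as the starting
guess for the alternating heuristic of \cite{BGV}, which never decreases
the objective function. Operations in this section and the next are
counted in exact real arithmetic.

\begin{theorem}
Given $A$, $\gamma>1$ and $r\ge\rank_+(A)$, a randomized algorithm
computes $M,N$ with
$$f(M,N)\ge\exp\left(-O(\gamma\ln r\,\ln(\gamma r))\right)
\Vert A\Vert_F^2$$
using one SVD and an expected $\exp(O(\gamma^2\ln^2(\gamma r)))\,mn$
further operations. For fixed $\gamma$, the value
$\exp(-O(\ln^2r))\Vert A\Vert_F^2$ can be attained with one SVD and an
expected $O(mn\min(m,n))$ further operations, whatever $r$ is.
\label{thm:seed}
\end{theorem}

The basic step is one round of thresholding, started from a few random
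columns. Given probability vectors $\mu,\nu$ and a number $D\ge1$, call
probability vectors $\p,\q$ {\em admissible} if $\p\le D\mu$ and
$\q\le D\nu$ respectively.

\begin{tabbing}
++\=+++\=++\=++\=\kill
\> function $[\p,\q]={\tt Trial}(G,\mu,\nu,D,\eta)$ \\
\> \stmt{1} \> Draw $s=\lceil8\eta^{-2}\ln(16D/\eta)\rceil$ indices
independently from $\nu$. \\
\> \stmt{2} \> Let $\hat\g$ be the average of those columns of $G$. \\
\> \stmt{3} \> Choose an admissible $\p$ to maximize $\p^T\hat\g$. \\
\> \stmt{4} \> Choose an admissible $\q$ to maximize $\p^TG\q$.
\end{tabbing}
Statements \stmt{3} and \stmt{4} put the largest allowed weight on the
largest entries of a vector, which takes linear time by weighted
selection. So a call costs $O(smn)$ operations.

\begin{lemma}
Let $G$ have entries in $[0,1]$ and let $0<\eta\le1$. With probability
at least $D^{-s}/2$, {\tt Trial} returns a pair for which $\p^TG\q$ is
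within $\eta$ of its maximum over admissible pairs.
\label{lem:trial}
\end{lemma}

\begin{proof}
Let $\p_*,\q_*$ be an optimal pair and let $\g=G\q_*$. Suppose first
that the indices are drawn from $\q_*$. Call row $i$ bad if
$|\hat g_i-g_i|>\eta/4$. By Hoeffding's inequality this has probability
at most $2\exp(-s\eta^2/8)\le\eta/(8D)$. By Markov's inequality, with
probability at least $1/2$ the bad rows have $\mu$-measure at most
$\eta/(4D)$. In that event $|\p^T(\hat\g-\g)|\le\eta/2$ for every
admissible $\p$, so the returned pair satisfies
$$\p^TG\q\ge\p^T\g\ge\p_*^T\g-\eta.$$
Since $\q_*\le D\nu$, each sequence of $s$ indices is at least $D^{-s}$
times as likely under $\nu$ as under $\q_*$.
\end{proof}

The full procedure raises the weighted mean of $K$ until $K$ is nearly
constant.

\begin{tabbing}
++\=+++\=++\=++\=\kill
\> function $[M,N]={\tt StartingGuess}(A,r,\gamma)$ \\
\> \stmt{1} \> Compute $\Lambda,\mu,\nu,K$ as in
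Lemma~\ref{lem:scale}. \\
\> \stmt{2} \> $\delta=1/(2\gamma)$; $D=4r^4/\delta$; $k=0$;
$\p=\mu$; $\q=\nu$; $\theta=\p^TK\q$. \\
\> \stmt{3} \> while $\theta^2<(1-\delta)\,\p^TK^{\circ2}\q$ \\
\> \stmt{4} \>\> $G=\min(K/\theta,2)$, entrywise. \\
\> \stmt{5} \>\> Repeat $[\p',\q']={\tt Trial}(G/2,\p,\q,D,\delta/8)$ \\
\> \stmt{6} \>\> until $(\p')^TG\q'\ge1+\delta/4$. \\
\> \stmt{7} \>\> $k=k+1$; $\p=\p'$; $\q=\q'$; $\theta=\p^TK\q$. \\
\> \stmt{8} \> end while \\
\> \stmt{9} \> Apply Lemma~\ref{lem:round} to the weights
$p_i/(D^k\mu_i)$ and $q_j/(D^k\nu_j)$, \\
\>\>\> with $\u,\v$ as in \eref{eq:const}.
\end{tabbing}

We now prove Theorem~\ref{thm:seed}.

\begin{proof}
Initially $\theta\ge\mu^TK^{\circ2}\nu\ge1/r$. Since $K\ge\theta G$,
each pass through the while-loop multiplies $\theta$ by at least
$1+\delta/4$. As $\theta\le1$, we always have $k\le9\gamma\ln r$.

Next we show that \stmt{5} can succeed. Put
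$S=\p^TK^{\circ2}\q\ge\theta^2\ge r^{-2}$, and consider the distribution
$\pi(i,j)=p_iq_jK(i,j)^2/S$. The inequality $\min(z,2)\ge2-1/z$ for
$z>0$ and the test in \stmt{3} give
$$\sum_{i,j}\pi(i,j)G(i,j)\ge2-\theta^2/S>1+\delta.$$
Because $\rank_+(\pi)\le r^2$, we can write
$\pi=\sum_l\lambda_l\p_l\q_l^T$ as a mixture of at most $r^2$ product
distributions. The terms with $\lambda_l<\delta/(4r^2)$ contribute at
most $\delta/2$ to the displayed sum. Hence some term has
$\lambda_l\ge\delta/(4r^2)$ and $\p_l^TG\q_l\ge1+\delta/2$. The row sums
of $\pi$ are at most $\p/S\le r^2\p$, so $\p_l\le D\p$, and likewise
$\q_l\le D\q$. By Lemma~\ref{lem:trial}, the expected number of calls in
\stmt{5} is at most $2D^s$, where $s=O(\gamma^2\ln(\gamma r))$. This
gives the operation count.

By induction $\p\le D^k\mu$ and $\q\le D^k\nu$, so the weights in
\stmt{9} lie in $[0,1]$. On exit $S-\theta^2\le\delta S$. Therefore
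\eref{eq:const} and Lemma~\ref{lem:round} give
$$f(M,N)\ge\Lambda^2D^{-2k}\left(S-\gamma(S-\theta^2)\right)
\ge\frac{\Lambda^2S}{2D^{2k}}
\ge\frac{\Vert A\Vert_F^2}{2r^2D^{18\gamma\ln r}}.$$

For the last claim, write the bound on the operation count as $Qmn$,
where $Q=\exp(O(\ln^2r))$ for fixed $\gamma$. If $\min(m,n)\ge Q$, run
{\tt StartingGuess}. Otherwise return the heaviest single row or column,
which has $f\ge\Vert A\Vert_F^2/\min(m,n)\ge\Vert A\Vert_F^2/Q$.
\end{proof}

\section{One feature per entry for noisy data}
\label{sec:noise}

R1D aims to explain each entry by a single feature. Another model with
this property is the {\em max-times} factorization
\cite{KaraevMiettinen}, in which the largest feature at each entry is
used. We show that, for fixed accuracy, polynomially many such features
do as well as the best NMF, and that {\tt Trial} finds them. Here $A$ is
any nonnegative matrix, and
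$e_r=\min\{\Vert A-A_0\Vert_F:\rank_+(A_0)\le r\}$. The minimum is
attained \cite{LimComon}.

\begin{theorem}
Given $A$, $r$ and $0<\eps\le1$, a randomized algorithm uses
$\exp(O(\eps^{-6}\ln^2(r/\eps)))\,mn$ operations and returns nonnegative
$W,H$ with $(r/\eps)^{O(1/\eps)}$ columns. With probability at least
$4/5$, the matrix $\hat A(i,j)=\max_lW(i,l)H(j,l)$ satisfies
$$\Vert A-\hat A\Vert_F\le e_r+\eps\Vert A\Vert_F.$$
\label{thm:noise}
\end{theorem}

The proof first approximates $A$ by the square root of a sum of rank-one
matrices, using the greedy method of Frank and Wolfe \cite{FrankWolfe}.
It then turns the sum into a maximum by exponential scaling, a device
familiar from sketching \cite{Andoni}.

\begin{proof}
Scale $A$ so that $\Vert A\Vert_F=1$, and let $\eta$ be a small constant
multiple of $\eps$. Define admissibility by
$\mu_i=\Vert A(i,:)\Vert^2$, $\nu_j=\Vert A(:,j)\Vert^2$ and
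$D=r^2/\eta^2$. Let $\cal C$ be the convex hull of the zero matrix and
the matrices $\p\q^T$ with $\p,\q$ admissible.

We first find a good point of $\cal C$. Let $A_0$ attain $e_r$.
Rescaling a row of $A_0$ cannot reduce the error, so
$\Vert A_0(i,:)\Vert^2=A_0(i,:)A(i,:)^T$ and hence
$\Vert A_0(i,:)\Vert^2\le\mu_i$. The same holds for columns. Thus
$A_0^{\circ2}=\sum_l\lambda_l\p_l\q_l^T$, with at most $r^2$ terms and
probability vectors $\p_l,\q_l$, where $\sum_l\lambda_l\le1$,
$\lambda_l\p_l\le\mu$ and $\lambda_l\q_l\le\nu$. Dropping the terms with
$\lambda_l<1/D$ removes total mass at most $\eta^2$ and leaves a matrix
$B_0\in\cal C$. Since $(\sqrt a-\sqrt b)^2\le|a-b|$, we have
$\Vert A-\sqrt{B_0}\Vert_F\le e_r+\eta$.

Now put $F=\eta^2(A^{\circ2}+\mu\nu^T)$ and
$\Phi(B)=\Vert A-\sqrt{B+F}\Vert_F^2$. By the same inequality,
$\sqrt{\Phi(B)}$ is within $\sqrt2\eta$ of $\Vert A-\sqrt B\Vert_F$. The
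function $\Phi$ is a sum of convex functions of single entries. Its
$(i,j)$ term has derivative $1-G(i,j)/\eta$, where
$$G(i,j)=\eta A(i,j)/\sqrt{B(i,j)+F(i,j)}\in[0,1],$$
and second derivative at most $1/(\eta^3\mu_i\nu_j)$. Matrices in
$\cal C$ lie between $0$ and $D^2\mu\nu^T$. So for $B,B'\in\cal C$ and
$0\le\tau\le1$,
\begin{equation}
\Phi(B+\tau(B'-B))\le\Phi(B)+\tau\langle\nabla\Phi(B),B'-B\rangle
+\tau^2D^4/\eta^3.
\label{eq:fw}
\end{equation}
Let $\tau=\eta^5/D^4$ and $R=\lceil\tau^{-1}\ln(3/\eta^2)\rceil$. Start
from $B=0$, where $\Phi\le3$, and make $R$ steps $B=B+\tau(B'-B)$. In
each step, call ${\tt Trial}(G,\mu,\nu,D,\eta^3)$ a total of
$\lceil2D^s\ln(10R)\rceil$ times, and let $B'$ minimize
$\langle\nabla\Phi(B),B'\rangle$ among zero and the resulting products
$\p\q^T$. By Lemma~\ref{lem:trial}, with probability at least $9/10$
every step comes within $\eta^2$ of the minimum over $\cal C$. By
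\eref{eq:fw} and convexity, the gap $\Delta=\Phi(B)-\Phi(B_0)$ is then
replaced by at most $(1-\tau)\Delta+2\tau\eta^2$ at each step. At the
end $\Delta\le3\eta^2$, and so
$$\Vert A-\sqrt B\Vert_F\le e_r+(1+2\sqrt2+\sqrt3)\eta\le e_r+6\eta.$$

The final $B$ is an explicit sum of at most $R$ nonnegative rank-one
matrices. Let $t=\lceil1/\eta\rceil\ge2$ and expand
$B^{\circ t}=\sum_lS_l$ into at most $R^t$ such matrices. Draw
independent exponential variables $\xi_l$ of mean $1$, and put
$$\hat A(i,j)=\max_l\,(S_l(i,j)/\xi_l)^{1/(2t)}.$$
An entrywise power of a nonnegative rank-one matrix has rank one, so
$\hat A$ has the required form. When $B(i,j)>0$, the variable
$\min_l\xi_l/S_l(i,j)$ is exponential with rate $B(i,j)^t$. Hence in all
cases $\hat A(i,j)$ is distributed as $\sqrt{B(i,j)}\,\xi^{-1/(2t)}$,
with $\xi$ exponential of mean $1$. The entries of $B$ sum to at most
$1$, so
$$\E\Vert\hat A-\sqrt B\Vert_F^2\le
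\Gamma(1-1/t)-2\Gamma(1-1/(2t))+\Gamma(1)=O(1/t^2),$$
the middle expression being a second difference of the gamma function on
$[1/2,1]$. By Markov's inequality,
$\Vert\hat A-\sqrt B\Vert_F=O(\eta)$ with probability at least $9/10$.
The bounds on size and cost follow from $R=(r/\eps)^{O(1)}$ and
$s=O(\eps^{-6}\ln(r/\eps))$.
\end{proof}

\section{Nonnegative rank-one matrices in a subspace}
\label{sec:subspace}

Barak, Kothari and Steurer \cite{BKS} apply their submatrix theorem to
the following problem: given a subspace of $n\times n$ matrices that
contains a rank-one matrix, find a rank-one matrix close to the
subspace. For fixed accuracy their running time is
$\exp(\tilde O(\sqrt n))$, as is that of the recent improvements
\cite{AHR,JWX}. The contrast between their theorem and
Theorem~\ref{thm:main} suggests that a nonnegative solution should be
much easier to find, and this is so. Distances below are in the
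Frobenius norm.

\begin{theorem}
Let ${\cal L}\subset\R^{m\times n}$ be a subspace, given by a rational
basis, that contains a nonzero nonnegative rank-one matrix, and let
$0<\eps\le1$. One can find a nonzero nonnegative rank-one $Y$ with
$\dist(Y,{\cal L})\le\eps\Vert Y\Vert_F$ in time polynomial in the input
length and in $(mn)^{\eps^{-2}\ln(mn)}$.
\label{thm:subspace}
\end{theorem}

We round a moment relaxation by conditioning, following Barak, Kelner
and Steurer \cite{BKelS}. Their quasi-polynomial algorithm requires an
input polynomial with nonnegative coefficients. Here the subspace is
arbitrary and only the solution is nonnegative.

\begin{proof}
Let $\ell=mn\ge2$ and $\eta=\eps/3$, and regard $m\times n$ matrices as
vectors in $\R^\ell$. Let $\Theta$ be the isometry of
$\R^{\ell\times\ell}$ that exchanges positions $((i,j),(i',j'))$ and
$((i,j'),(i',j))$. Let $\cal S$ consist of the elements of
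${\cal L}\otimes{\cal L}$ fixed by $\Theta$. If $\z$ is the promised
rank-one matrix, scaled so that its entries sum to $1$, then
$\z\z^T\in\cal S$.

Put $\delta=\eta^2/4$ and $T=\lceil\ln\ell/\ln(1+\delta)\rceil$.
Introduce an unknown $y(\alpha)\ge0$ for each multiset $\alpha$ of at
most $T+2$ indices from $\{1,\ldots,\ell\}$. Require $y(\emptyset)=1$
and $\sum_ay(\alpha+a)=y(\alpha)$ for $|\alpha|\le T+1$. For
$|\alpha|\le T$, require the matrix $S_\alpha(a,b)=y(\alpha+a+b)$ to be
positive semidefinite and to satisfy
\begin{equation}
\dist(S_\alpha,{\cal S})\le\eta\,y(\alpha)/(2\ell).
\label{eq:slack}
\end{equation}

This convex program is strictly feasible. To see this, let
$\tau=\eta/(32\ell)$ and ${\bf b}=(1-2\tau)\z+\tau\one/\ell$, and let
$\z'$ be a uniformly random column of $Z=\tau I+{\bf b}\one^T$. It is a
probability vector with entries at least $\tau/\ell$, and
$\Vert\z'(\z')^T-\z\z^T\Vert_F\le8\tau$. So the moments
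$y(\alpha)=\E\prod_{a\in\alpha}z'_a$ satisfy the equations, and they
satisfy \eref{eq:slack} with half the right-hand side. Also
$S_\alpha\succeq(\tau/\ell)^TZZ^T/\ell$, and
$Z^{-1}=(I-{\bf b}\one^T)/\tau$ has norm at most $2\sqrt\ell/\tau$.
Within the solution space of the equations, the feasible set therefore
contains a ball of radius $(\tau/\ell)^{O(T)}$. It lies in the unit
cube, so the ellipsoid method \cite{GLS} finds a feasible $y$ in the
stated time.

When $y(\alpha)>0$ and $|\alpha|\le T+1$, define the probability vector
$x_\alpha(a)=y(\alpha+a)/y(\alpha)$. It satisfies
$1/\ell\le\Vert\x_\alpha\Vert^2\le1$. Start from $\alpha=\emptyset$, and
append an index $a$ as long as there is one with $y(\alpha+a)>0$ and
$\Vert\x_{\alpha+a}\Vert^2>(1+\delta)\Vert\x_\alpha\Vert^2$. This stops
with $|\alpha|\le T$. Put $\x=\x_\alpha$ and $Q=S_\alpha/y(\alpha)$. Row
$a$ of $Q$ is $x(a)\x_{\alpha+a}^T$, or zero if $x(a)=0$, so
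$$\Vert Q\Vert_F^2\le(1+\delta)\Vert\x\Vert^4.$$
Since $Q\succeq0$, $Q\one=\x$ and $\one^TQ\one=1$, the Cauchy-Schwarz
inequality shows that $C=Q-\x\x^T$ is positive semidefinite. Hence
$\Vert Q\Vert_F^2\ge\Vert\x\Vert^4+\Vert C\Vert_F^2$, and
$\Vert C\Vert_F\le\eta\Vert\x\Vert^2/2$. Together with \eref{eq:slack},
this gives $\dist(\x\x^T,{\cal S})\le\eta\Vert\x\Vert^2$.

Rescale $\x$ to a unit vector and let $X$ be the corresponding
$m\times n$ matrix. If $\Pi$ is the orthogonal projection onto $\cal L$,
then
$$\dist(X,{\cal L})^2\le1-\Vert\Pi\x\Vert^4
=\dist(\x\x^T,{\cal L}\otimes{\cal L})^2\le\eta^2.$$
Moreover $\Vert\x\x^T-\Theta(\x\x^T)\Vert_F\le2\eta$, so
$$\sigma_1(X)^2\ge{\rm trace}(XX^TXX^T)
=\langle\x\x^T,\Theta(\x\x^T)\rangle\ge1-2\eta^2.$$
Let $Y$ be a nonnegative best rank-one approximation of $X$. Then
$\dist(Y,{\cal L})\le(1+\sqrt2)\eta$ and
$\Vert Y\Vert_F\ge\sqrt{7/9}$. The ratio is below $0.92\eps$, which
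leaves room for computing $Y$ in finite precision.
\end{proof}

\section{On the complexity of maximizing $f(M,N)$ for fixed $\gamma$}
\label{sec:nphard}

Theorem~\ref{thm:seed} attains the worst-case order of $\fopt$, but it
need not come near $\fopt$ on a given matrix. Maximizing $f$ is shown in
\cite{BGV} to be NP-hard when $\gamma$ grows with the matrix, and it is
conjectured there to remain so for fixed $\gamma$. We prove the
conjecture in a stronger form.

\begin{theorem}
For every fixed rational $\gamma>1$, it is NP-hard to approximate
$\fopt$ within a factor $n^{1/10}$ for $n\times n$ matrices of positive
integers.
\label{thm:nphard}
\end{theorem}

\begin{proof}
We reduce from the independence number $\alpha(G)$ of a graph $G$ with
$k$ vertices. For every $\delta>0$, this is NP-hard to approximate
within $k^{1-\delta}$ \cite{Zuckerman}. The idea is to add to the
all-ones matrix $J$ a sparse matrix that affects the Frobenius norm of
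submatrices but hardly affects $\sigma_1$. Constants below depend only
on $\gamma$.

Let $q$ be a prime. Let $P$ be the symmetric matrix indexed by pairs of
residues modulo $q$, with $P(x,y)=1$ if $x_2+y_2\equiv x_1y_1$ and
$P(x,y)=0$ otherwise. Each row has $q$ ones. Two distinct rows have one
common $1$ if their first coordinates differ, and none otherwise. Hence
$PP^T=qI+J-I_q\otimes J_q$, and it follows that
$\sigma_1(P-J/q)\le\sqrt q$. So a submatrix $P(X,Y)$ has
$|X|\cdot|Y|/q+O(q^{5/2})$ ones.

For vertices $a,b$, let $C(a,b)$ be $1$ if $a=b$, $-1$ if $a$ and $b$
are adjacent, and $0$ otherwise. Let $S$ be the block matrix whose
$(a,b)$ block is
$$\left\lfloor\sqrt{q(1-C(a,b))/(\gamma-1)}\right\rfloor P,$$
and let $A=J+S$, of order $n=kq^2$. Then $\sigma_1(S)=O(kq^{3/2})$, and
the entries of $S$ sum to $O(k^2q^{7/2})$. Given $M,N$, let $x_a$ be the
fraction of block row $a$ that lies in $M$, and let $y_b$ be the
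fraction of block column $b$ that lies in $N$. These estimates give
\begin{eqnarray*}
\sigma_1(A(M,N))^2&=&|M|\cdot|N|+O(k^2q^{7/2}),\\
\Vert A(M,N)\Vert_F^2&=&|M|\cdot|N|+\Vert S(M,N)\Vert_F^2
+O(k^2q^{7/2}),\\
(\gamma-1)\Vert S(M,N)\Vert_F^2&=&
q^4\sum_{a,b}(1-C(a,b))x_ay_b+O(k^2q^{7/2}).
\end{eqnarray*}
Since $|M|\cdot|N|=q^4\sum_{a,b}x_ay_b$, substitution in \eref{eq:obj}
yields
$$f(M,N)=q^4\,\x^TC\y+O(k^2q^{7/2}).$$

The maximum of $\x^TC\y$ over $\x,\y\in[0,1]^k$ is attained at vectors
with entries $0$ and $1$. If their supports meet in a set $U$ that spans
$e(U)$ edges, then $\x^TC\y\le|U|-2e(U)\le\alpha(G)$. Equality holds
when both vectors indicate a maximum independent set. Choose $q$ between
$C_1k^4$ and $2C_1k^4$ for a large constant $C_1$. Then
$$|\fopt/q^4-\alpha(G)|\le1/3\qquad\mbox{and}\qquad n=O(k^9).$$
An approximation of $\fopt$ within $n^{1/10}$ would thus approximate
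$\alpha(G)$ within $O(k^{9/10})$.
\end{proof}

\section{Conclusions}

We have determined the worst-case value of the R1D objective function on
matrices of nonnegative rank $r$, up to a constant factor in the
exponent. For fixed $\gamma$, a value of that order can be reached in
expected polynomial time, while the optimum for a given matrix is
NP-hard to approximate. Our constants are large, and we make no claim
about practical performance or about the unmodified heuristic of
\cite{BGV}.

Two questions remain. First, Theorem~\ref{thm:main}(b) limits a single
iteration. We do not know whether the number of iterations in
Theorem~\ref{thm:masked} is best possible, or whether those iterations
can be carried out efficiently.

Second, Theorems~\ref{thm:masked} and~\ref{thm:noise} combine features
by layering and by taking maxima, so their outputs are not of the form
$WH^T$. Our arguments do not decide whether an ordinary nonnegative
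factorization with the Frobenius error of Theorem~\ref{thm:noise} and a
comparable number of columns can be computed as quickly.

\end{document}
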